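# Combinatorial Causal Bandits from the Reward Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial causal bandits (CCB) on a binary linear model (BLM), an agent intervenes on at most $K$ of $n$ variables per round to maximize a target $Y$. Existing algorithms observe these variables. We ask what is possible when only $Y$ is observed, the graph is unknown, and hidden confounders are arbitrary. The answer turns on the interventions $do(X=0)$, which never improve the reward. When they are allowed, we achieve $O(K^5n\sqrt T\log^2(nT))$ regret over $T$ rounds on every BLM, and we prove an $\Omega(n\sqrt T/K)$ lower bound even for a known graph. The minimax rate is therefore $\tilde\Theta(n\sqrt T)$ for every fixed $K\ge2$. When they are forbidden, the best exponent of $T$ compatible with polynomial dependence on $n$ is exactly $2/3$.

## 1 Introduction

Causal bandits (Lattimore, Lattimore, and Reid 2016) model an agent that repeatedly intervenes in a causal system to maximize a target variable. Feng and Chen (2023) introduced the combinatorial version, where up to $K$ variables are set at once. Although there are about $n^K$ actions, they obtain regret polynomial in $n$ for BLMs by regressing each observed variable on its parents.

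Two features of their model prompt our question. They allow hidden variables, but every variable that can be set can also be observed. They also discard interventions to $0$, since setting a variable to $1$ is always at least as good. In many systems, however, a component can be switched on or off while only the final outcome is measured. *Can one still learn when everything except $Y$ is unobserved, and is it then still harmless to discard the zeros?*

We show that the reward alone suffices. For fixed $K$, our bound even has a better dependence on the graph size than the published BLM bounds that use a known graph and full feedback. Discarding the zeros, on the other hand, is costly. With $n=\Theta(\log T)$ variables, the minimax regret can be $\sqrt T\,\mathrm{polylog}\,T$ with zeros and $\Omega(T^{2/3})$ without them.

Our contributions are (a) a reward-only algorithm with $\tilde O(K^5n\sqrt T)$ regret, which needs no graph, no weight gap and no restriction on confounders, (b) a lower bound matching its dependence on $n$ and $T$ up to logarithms, and (c) upper and lower bounds that determine the exponent $2/3$ when all interventions are to $1$.

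## 2 Related Works

**Causal Bandits.** For BLMs with a known graph of in-degree $D$ and restricted confounding, Feng and Chen (2023) give $O(n^2\sqrt{DT}\log T)$ regret, and $O(n\sqrt{DT}\log T)$ under a nondegeneracy assumption. For unknown graphs, Feng, Xiong, and Chen (2024) obtain order $\sqrt T$ under a weight gap and order $T^{2/3}$ without one. They use interventions to $0$ to detect ancestors. These papers, and those on linear structural equation models (Varici et al. 2023; Yan and Tajer 2024), observe the intermediate variables. Malek, Aglietti, and Chiappa (2023) reduce additive models to linear bandits by intervening on all variables, which a budget $K<n$ rules out.

**Submodular Bandits.** The BLM reward is monotone and submodular. For general rewards of this kind, Nie et al. (2022) obtain order $T^{2/3}$ against a $1-1/e$ fraction of the optimum. Tajdini, Jain, and Jamieson (2024) prove a tradeoff between $T^{2/3}$ and $\sqrt{\binom nKT}$. Our upper bounds compete with the exact optimum, and our lower bounds use only BLMs.

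**Techniques.** The backward walk below is the live-edge description of the linear threshold model (Kempe, Kleinberg, and Tardos 2003). Coarse exploration followed by linearization appears in Jun et al. (2019), and remainders that are products of two errors are familiar from doubly robust estimation (Robins, Rotnitzky, and Zhao 1994). Regression in dimension $d$ can amplify a remainder by $\sqrt d$ (Lattimore, Szepesvári, and Weisz 2020). We avoid this with the von Neumann–Ulam estimator (Forsythe and Leibler 1950). Acyclic chains are determinantal (Borodin 2008), so Lemma 4 is a stable relative of results on principal minors of order at most four (Boussaïri and Chergui 2015).

## 3 Model and Preliminaries

A BLM is a directed acyclic graph of binary variables. It contains a target $Y$ with no children, intervenable variables indexed by $[n]$, a node that is constantly $1$, and any number of hidden variables. Each nonconstant variable $X$ equals $1$ with conditional probability $\sum_{Z\in Pa(X)}\theta_{Z,X}Z$, where $\theta_{Z,X}\ge0$ and $\sum_Z\theta_{Z,X}\le1$.

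The agent knows only $n$, $K\le n$ and $T$. In each round it plays $do(S=\boldsymbol s)$ with $S\subseteq[n]$, $|S|\le K$ and $\boldsymbol s\in\{0,1\}^S$, and sees a fresh draw of $Y$. The *loss* of this action is $1-\mathbb E[Y\mid do(S=\boldsymbol s)]$. Write $\ell(S)$ for the loss of $do(S=\mathbf 1)$, and $\ell^*$ for the least loss of any action. The regret $R(T)$ is the expected total loss minus $T\ell^*$.

Consider a walk that starts at $Y$ and moves from $X$ to its parent $Z$ with probability $\theta_{Z,X}$. With the remaining probability it moves to a terminal state $\dagger$. It disappears on reaching the constant node. Watched only on $\{Y\}\cup[n]\cup\{\dagger\}$, it has a substochastic transition matrix $P$ with acyclic support and no transition into $Y$ or out of $\dagger$. We call any such matrix a *chain*. Every chain arises from a BLM without hidden variables: use its entries as weights, and give the missing mass of each row to the constant node.

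For $C\subseteq[n]$, let $M^C_{xy}$ be the probability that the walk from $x$ reaches $y$ with no earlier state in $C$. Put $M=M^\emptyset=(I-P)^{-1}$ and $\pi(C,y)=M^C_{Yy}$. Expanding expectations over parents shows that

$$\text{the loss of }do(S=\boldsymbol s)\text{ is }\quad\pi(S,\dagger)+\sum_{v\in S:\ s_v=0}\pi(S,v).\tag{1}$$

This is Feng and Chen's summation over hidden paths. It concerns only means, so it holds under arbitrary confounding. In particular, $\ell(S)=\pi(S,\dagger)$, and some optimal action uses only ones.

## 4 Algorithm for Reward-Only CCB

The matrix $M$ has $O(n^2)$ entries, but the losses depend on it nonlinearly. We would like to linearize around a reference chain and run a regression. The difficulty is that rarely visited variables make the remainder large, and experiments that isolate them can be far from optimal. We therefore measure a variable in the context of the more important variables already chosen, with a precision that depends on the regret of the measurement.

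Let $C=(v_1,\dots,v_k)$ be a sequence of distinct variables, also viewed as a set. Write $C_j=(v_1,\dots,v_j)$ and $p_i=\pi(C_{i-1},v_i)$. A *query* is a pair $Q=(C,y)$ with $y\in[n]\cup\{\dagger\}$ and $|(C\cup\{y\})\setminus\{\dagger\}|\le K$. It is *inner* if $y\in C$, and *outer* otherwise.

By (1), we can draw an unbiased sample of $\pi(Q)$ in $[-1,1]$. For $y=\dagger$, play $do(C=\mathbf1)$ and record $1-Y$. For $y\in[n]$, set $C\setminus\{y\}$ to $\mathbf1$, play once with $y$ set to $1$ and once with $y$ set to $0$, and subtract the rewards.

The algorithm runs in phases. Each phase has a scale $\rho\le1$ and a number $\lambda$, for which we will maintain

$$\rho\le\ell^*-\lambda\le9\rho.\tag{2}$$

The *price* of an outer query is

$$\kappa(C,\dagger)=\ell(C)-\lambda,\qquad\kappa(C,v)=\ell(C)-\lambda+\pi(C,v).$$

The price of the inner query $(C,v_i)$ is $\kappa_i:=\kappa(C_{i-1},v_i)$. Under (2), prices lie in $[\rho,11]$, and one sample of $Q$ incurs regret at most $2\kappa(Q)$. The target accuracy is

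$$a(Q)=\eta\sqrt{\rho\,\kappa(Q)},\qquad\eta=10^{-6}K^{-4}.$$

Also put $\gamma=1/36$, $d=(n+2)^2$ and $\Lambda=\lceil\ln(2000nT)\rceil$.

The algorithm keeps a reference chain $\bar P$. Bars denote quantities computed from it, except that $\bar\kappa$ is raised to $\rho$ if it is smaller. With $\boldsymbol u_x$ denoting a coordinate vector, define

$$\boldsymbol\alpha^C=\boldsymbol u_Y-\sum_{v\in C}\pi(C,v)\boldsymbol u_v,\qquad\boldsymbol\beta^{C,y}=M^{-1}M^C\boldsymbol u_y.$$

The error of a query and its linearization are

$$e(Q)=\pi(Q)-\bar\pi(Q),\qquad z(C,y)=(\bar{\boldsymbol\alpha}^C)^\top(M-\bar M)\bar{\boldsymbol\beta}^{C,y}.$$

Thus $z(Q)=\langle\phi_Q,M-\bar M\rangle$ for a known $\phi_Q\in\mathbb R^d$. The analysis has three components. The first is that the remainder $e-z$ is itself made of queries.

**Lemma 1 (Exact Expansion).** *If $\bar p_1,\dots,\bar p_k>0$, then*

$$e(C,y)=z(C,y)+\sum_{1\le i\le m\le k}\frac{g_{mi}}{\bar p_i}\,e(C,v_m)\,(Z_i-Z_{i-1}),\tag{3}$$

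$$Z_j=z(C_j,y)-\sum_{l>j,\ v_l\ne y}h_l\,z(C_j,v_l),$$

*where $g_{mi},h_l\in[0,1]$ are determined by $\bar P$, $C$ and $y$.*

In (3) we always replace the factor $e(C,v_k)$ by the equal quantity $e(C_{k-1},v_k)$. Given radii $r(Q)>0$, put $E=e/r$ and $F=z/r$. Multiplying out (3) gives known coefficients $\gamma_{Q,t}$ and queries $Q'_t,Q''_t$ such that

$$E(Q)=F(Q)+\sum_t\gamma_{Q,t}E(Q'_t)F(Q''_t).\tag{4}$$

Algorithm 1 uses (4) to simulate nearly unbiased observations of the linear function $F$. It also uses the theorem of Kiefer and Wolfowitz (1960): any finite family $\psi_Q\in\mathbb R^d$ has a distribution $\nu$ such that $V=\mathbb E_\nu[\psi\psi^\top]$ is invertible on the span of the family and $\psi_Q^\top V^{-1}\psi_Q\le d$ for all $Q$.

> **Algorithm 1: Refine$(\mathcal Q,r)$**
>
> 1. To draw $\hat E(Q)$, average $\lceil2\Lambda/r(Q)^2\rceil$ fresh samples of $Q$, subtract $\bar\pi(Q)$, divide by $r(Q)$, and clip to $[-2,2]$.
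> 2. Let $\hat F_0=0$. To draw $\hat F_j(Q)$, choose a term $t$ with probability $|\gamma_{Q,t}|/\gamma$. Using independent draws, return $\hat E(Q)-\gamma\,\mathrm{sgn}(\gamma_{Q,t})\hat E(Q'_t)\hat F_{j-1}(Q''_t)$. If no term is chosen, return $\hat E(Q)$.
> 3. Compute $\nu$ and $V$ for $\psi_Q=\phi_Q/r(Q)$, $Q\in\mathcal Q$. Draw $Q_1,\dots,Q_N$ independently from $\nu$, where $N=c_0dK\Lambda$ and $c_0$ is a large absolute integer.
> 4. Set $\tilde F(Q)=\frac1N\sum_{j=1}^N\psi_Q^\top V^{-1}\psi_{Q_j}\,\hat F_\Lambda(Q_j)$, using one draw of $\hat F_\Lambda(Q_j)$ for each $j$.
> 5. Replace $\bar P$ by any chain whose value on each $Q\in\mathcal Q$ is within $r(Q)/12$ of $\bar\pi(Q)+r(Q)\tilde F(Q)$.

**Lemma 2 (Refinement).** *Assume (2), and let $\mathcal Q$ contain every query in the expansions of its members. Suppose that $r(Q)\ge\max\{|e(Q)|,a(Q)\}$ and $\sum_t|\gamma_{Q,t}|\le\gamma$ on $\mathcal Q$. Then Refine incurs regret $O(K^9n^2\Lambda^3/\rho)$. With probability at least $1-\exp(-\Lambda)$, the new chain has error at most $r(Q)/6$ on every $Q\in\mathcal Q$.*

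The third component identifies sequences with small coefficients. Their probabilities $p_i$ may span many orders of magnitude.

**Lemma 3 (Small Remainder).** *Assume (2). Suppose that $\bar p_i\ge p_i/2$ for all $i$, and that*

$$\kappa_i\le13Kp_i\quad\text{and}\quad p_m\le3p_i\qquad\text{for all }i\le m\le k.\tag{5}$$

*Then, for the radii $r=a$, every query $Q=(C,y)$ has $\sum_t|\gamma_{Q,t}|\le\gamma/9$.*

Algorithm 2 grows such sequences one variable at a time. To *refine with tolerance $s$* means to call Refine with $r=2\bar s$, where $\bar s$ is $s$ evaluated with $\bar\kappa$ in place of $\kappa$. At step $k$, the queries of sequences in $\mathcal F_0,\dots,\mathcal F_{k-1}$ are called *old*.

> **Algorithm 2: BLM-RO for Reward-Only CCB**
>
> 1. Set $\rho=1$ and $\lambda=-1$, and let $\bar P$ be any chain.
> 2. Set $L=\lceil\log_2(1/(\eta\rho))\rceil$, and let $\mathcal F_0$ contain only the empty sequence. For $k=0,\dots,K$:
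>    - (a) If $k\ge1$, let $\mathcal F_k$ contain all one-variable extensions of sequences in $\mathcal F_{k-1}$ that satisfy $\bar\kappa_k\le12K\bar p_k$ and $\bar p_k\le2\bar p_i$ for all $i<k$.
>    - (b) For $B=2^L,\dots,4,2$, refine the old queries together with the inner queries of $\mathcal F_k$. Use tolerance $a$ on the former and $Ba$ on the latter.
>    - (c) For $\omega=1,\frac12,\dots,2^{-L}$, refine all queries of $\mathcal F_0,\dots,\mathcal F_k$. Use tolerance $a+\omega$ on the outer queries of $\mathcal F_k$ and $a$ on the rest.
> 3. Let $\hat C$ minimize $\bar\ell$ over $\bigcup_k\mathcal F_k$. Set $\lambda=\bar\ell(\hat C)-5\rho/2$, and then halve $\rho$.
> 4. If $\rho>K^5n\Lambda^2/\sqrt T$, return to line 2. Otherwise play $do(\hat C=\mathbf1)$ from then on.

The algorithm skips calls with no queries and stops after round $T$. If a step is undefined, it plays arbitrarily from then on.

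**Theorem 1 (Regret Bound of BLM-RO).** *On every BLM, with an unknown graph and arbitrary hidden variables, Algorithm 2 satisfies*

$$R(T)=O\left(K^5n\sqrt T\,\Lambda^2\right).$$

**Theorem 2 (Lower Bound).** *Let $2\le K\le n/4$ and $T\ge n^6$. Every reward-only algorithm has $R(T)\ge n\sqrt T/(512K)$ on some BLM, even if the graph is known and has no hidden variables.*

**Remarks.** The factor $n$ is the square root of the number of entries of $M$. Neither the degree nor the depth of the graph appears. For fixed $K$, the bound removes a factor $n\sqrt D$, up to logarithms, from Feng and Chen's bound without nondegeneracy. For every $K$, it improves the exponent $2/3$ of Feng, Xiong, and Chen (2024) to $1/2$. We have not optimized the factor $K^5$, and for large $K$ the known-graph, full-feedback bounds are smaller. Like the joint optimization in Feng and Chen's algorithms, our enumeration and fitting steps are not computationally efficient. The proofs are in Appendix A.

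## 5 Reward-Only CCB without Interventions to Zero

We now allow only the actions $do(S=\mathbf1)$. The graph is still unknown.

### 5.1 The Cost of Discarding the Zeros

If the walk visits the variables independently, the function $\ell$ says nothing about their order. Different orders can then conceal different optimal sets.

**Theorem 3 (Lower Bound without Zeros).** *Let $1\le K\le n/4$ and $T\ge(n/K)^{3K/2}$. Every reward-only algorithm that intervenes only to $1$ has, on some BLM without hidden variables,*

$$R(T)\ge\frac1{96}\min\left\{T^{2/3},\ \left(\frac n{2K}\right)^{K/2}\sqrt T\right\}.$$

**Remarks.** For $n=4K$ and $T=8^K$, the bound is $T^{2/3}/96$, while Theorem 1 gives $\sqrt T\,\mathrm{polylog}\,T$. Hence no bound $\mathrm{poly}(n)T^c$ with $c<2/3$ is possible without zeros. For fixed $K$ and $T\ge n^{3K}$, the bound is $\Omega(n^{K/2}\sqrt T)$, which is the rate obtained by treating all sets as unrelated arms.

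### 5.2 An Algorithm with the Optimal Exponent

Although the order may be unidentifiable, small interventions determine all the losses stably.

**Lemma 4 (Four Variables Suffice).** *If two chains satisfy $|\ell(S)-\ell'(S)|\le\varepsilon$ whenever $|S|\le4$, then $|\ell(S)-\ell'(S)|=O(|S|^4\varepsilon)$ for every nonempty $S$. The chains need not have a common topological order.*

We can therefore sample every set of size at most $\min\{4,K\}$, fit a chain, and commit to its best set.

**Theorem 4 (Regret Bound without Zeros).** *With a suitable number of samples per set, this algorithm has $R(T)=O(K^{8/3}n^{4/3}T^{2/3}\Lambda^{1/3})$ on every BLM.*

The proofs are in Appendix B.

## 6 Conclusion and Future Work

For a fixed budget $K\ge2$, reward-only CCB on BLMs has minimax rate $\tilde\Theta(n\sqrt T)$ at long horizons, whether or not the graph is known. On an unknown graph, interventions that never improve the reward are necessary for $\mathrm{poly}(n)\sqrt T$ regret.

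The sharp dependence on $K$ remains open. So does the case of a known graph with interventions only to $1$: Theorem 4 applies to it, but the construction in Theorem 3 does not. Nonlinear link functions are a further direction.

## References

- Borodin, A. 2008. Loop-free Markov chains as determinantal point processes. *Ann. Inst. H. Poincaré Probab. Statist.* 44.
- Boussaïri, A.; and Chergui, B. 2015. Skew-symmetric matrices and their principal minors. *Linear Algebra Appl.* 485.
- Feng, S.; and Chen, W. 2023. Combinatorial causal bandits. *AAAI*. arXiv:2206.01995.
- Feng, S.; Xiong, N.; and Chen, W. 2024. Combinatorial causal bandits without graph skeleton. *ACML*. arXiv:2301.13392.
- Forsythe, G.; and Leibler, R. 1950. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.* 4.
- Jun, K.-S.; Willett, R.; Wright, S.; and Nowak, R. 2019. Bilinear bandits with low-rank structure. *ICML*.
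- Kempe, D.; Kleinberg, J.; and Tardos, É. 2003. Maximizing the spread of influence through a social network. *KDD*.
- Kiefer, J.; and Wolfowitz, J. 1960. The equivalence of two extremum problems. *Canad. J. Math.* 12.
- Lattimore, F.; Lattimore, T.; and Reid, M. 2016. Causal bandits: Learning good interventions via causal inference. *NeurIPS*.
- Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Malek, A.; Aglietti, V.; and Chiappa, S. 2023. Additive causal bandits with unknown graph. *ICML*.
- Nie, G.; Agarwal, M.; Umrawal, A.; Aggarwal, V.; and Quinn, C. 2022. An explore-then-commit algorithm for submodular maximization under full-bandit feedback. *UAI*.
- Robins, J.; Rotnitzky, A.; and Zhao, L. 1994. Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
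- Tajdini, A.; Jain, L.; and Jamieson, K. 2024. Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*.
- Varici, B.; Shanmugam, K.; Sattigeri, P.; and Tajer, A. 2023. Causal bandits for linear structural equation models. *JMLR* 24.
- Yan, Z.; and Tajer, A. 2024. Linear causal bandits: Unknown graph and soft interventions. *NeurIPS*.

# Appendix

## A Proofs for Reward-Only CCB (Section 4)

A walk counted by $\pi(C_{i-1},y)$ but not by $\pi(C_i,y)$ reaches $v_i$ before $C_{i-1}$. Hence, for every $y$,

$$0\le\pi(C_{i-1},y)-\pi(C_i,y)\le p_i.\tag{6}$$

### A.1 Proof of the Exact Expansion (Lemma 1)

Splitting a walk at its first visit to $C$ gives

$$(\boldsymbol\alpha^C)^\top M\boldsymbol u_y=\pi(C,y)\,\mathbb I\{y\notin C\}.\tag{7}$$

For $C'\subseteq C$, splitting at the last visit to $C$ before $y$ gives

$$M^{C'}_{xy}=M^C_{xy}+\sum_{w\in C\setminus C',\,w\ne y}M^{C'}_{xw}M^{C\setminus\{w\}}_{wy}.$$

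Multiplying by $M^{-1}$, we obtain

$$\boldsymbol\beta^{C,y}=\boldsymbol\beta^{C',y}-\sum_{w\in C\setminus C',\,w\ne y}M^{C\setminus\{w\}}_{wy}\boldsymbol\beta^{C',w}.\tag{8}$$

Since $\boldsymbol\beta^{\emptyset,y}=\boldsymbol u_y$, the vector $\boldsymbol\beta^{C,y}-\boldsymbol u_y$ is supported on $C\setminus\{y\}$. These statements also hold with bars. We claim that

$$e(C,y)=(\boldsymbol\alpha^C)^\top(M-\bar M)\bar{\boldsymbol\beta}^{C,y}.\tag{9}$$

By (7), the part of the right side containing $M$ is $\pi(C,y)\mathbb I\{y\notin C\}$. Since $\bar M^C_{vy}=\mathbb I\{v=y\}$ for $v\in C$, the part containing $\bar M$ is

$$(\boldsymbol\alpha^C)^\top\bar M^C\boldsymbol u_y=\bar\pi(C,y)-\pi(C,y)\mathbb I\{y\in C\}.$$

Subtracting proves (9).

Next let $H_{il}=\bar M^{C_{i-1}}_{v_iv_l}$ for $l<i$, and $H_{il}=0$ otherwise. For $l<i$ we have $\bar\pi(C_{i-1},v_l)-\bar\pi(C_i,v_l)=\bar p_iH_{il}$. Therefore

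$$\bar{\boldsymbol\alpha}^{C_{i-1}}-\bar{\boldsymbol\alpha}^{C_i}=\bar p_i\Big(\boldsymbol u_{v_i}-\sum_{l<i}H_{il}\boldsymbol u_{v_l}\Big).$$

The matrix $H$ is strictly lower triangular and substochastic. The entries of $g=(I-H)^{-1}$ are thus visit probabilities, and lie in $[0,1]$. Inverting the last display gives

$$\boldsymbol\alpha^C-\bar{\boldsymbol\alpha}^C=-\sum_me(C,v_m)\boldsymbol u_{v_m}=\sum_{i\le m}\frac{g_{mi}}{\bar p_i}e(C,v_m)\big(\bar{\boldsymbol\alpha}^{C_i}-\bar{\boldsymbol\alpha}^{C_{i-1}}\big).$$

Substitute this into (9). By (8) with $C'=C_j$, we have $(\bar{\boldsymbol\alpha}^{C_j})^\top(M-\bar M)\bar{\boldsymbol\beta}^{C,y}=Z_j$, where $h_l=\bar M^{C\setminus\{v_l\}}_{v_ly}$. This proves (3). ∎

### A.2 Proof of the Refinement Guarantee (Lemma 2)

Since $\|E\|_\infty\le1$, equation (4) gives $\|F\|_\infty\le1+\gamma\|F\|_\infty$. Hence $\|F\|_\infty\le2$ and $\|E-F\|_\infty\le2\gamma$.

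By Hoeffding's inequality, the unclipped estimate in line 1 differs from $E(Q)$ by more than $x$ with probability at most $2\exp(-\Lambda x^2)$. The bias after clipping is therefore at most

$$\int_1^\infty2\exp(-\Lambda x^2)\,dx\le\delta,\qquad\text{where }\delta=\exp(-\Lambda).$$

Induction gives $|\hat F_j|\le3$. Let $b_j=\max_Q|\mathbb E\hat F_j(Q)-F(Q)|$. By independence and (4),

$$b_j\le\delta+\gamma(3\delta+b_{j-1}),\qquad b_0\le2.$$

It follows that $b_\Lambda\le4\delta$.

Fix $Q$, and put $w_j=\psi_Q^\top V^{-1}\psi_{Q_j}$. Then $|w_j|\le d$ and $\mathb E[w_j^2]\le d$. Since $F$ is linear in $\psi$, we also have $\mathbb E[w_jF(Q_j)]=F(Q)$. The summands in line 4 are therefore independent, are bounded by $3d$, and have second moment at most $9d$. Their mean is within $4\delta\sqrt d\le\gamma/2$ of $F(Q)$.

There are at most $(n+1)^{K+1}$ queries. For large enough $c_0$, Bernstein's inequality and a union bound give $\|\tilde F-F\|_\infty\le\gamma$ with probability at least $1-\delta$. On this event $\|\tilde F-E\|_\infty\le3\gamma=1/12$. The true chain is then feasible in line 5, and every feasible chain has error at most $r/6$.

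One draw of $\hat E(Q)$ incurs regret at most $2\kappa(Q)\lceil2\Lambda/a(Q)^2\rceil=O(\Lambda/(\eta^2\rho))$. There are at most $2\Lambda N$ such draws, which gives the stated regret. ∎

### A.3 Proof of the Remainder Bound (Lemma 3)

The expansion has at most $K(K+1)^2\le4K^3$ terms. Consider one with indices $i\le m$. Before normalization, its coefficient has absolute value at most $2/p_i$. Its first query $Q'$ has price $\kappa_m\le39Kp_i$.

Its second query is $Q''=(C_j,w)$ with $j\in\{i-1,i\}$. By (5), $\sum_{l>j}p_l\le3Kp_i$. There are three cases.

- If $w=v_l$ with $l>j$, then $\ell(C_j)-\lambda\le\kappa_i\le13Kp_i$. Also, (6) gives $\pi(C_j,v_l)\le p_{j+1}+\dots+p_l\le3Kp_i$.
- If $w=y\notin C$, then (6) gives $\kappa(Q'')\le\kappa(Q)+6Kp_i$.
- If $w=y\in C_j$, then $\kappa(Q'')=\kappa(Q)$ by definition.

In all cases $\kappa(Q'')\le\kappa(Q)+16Kp_i$. Using $p_i\ge\rho/(13K)$ and $\kappa(Q)\ge\rho$, the normalized coefficient is at most

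$$\frac{2a(Q')a(Q'')}{p_i\,a(Q)}\le2\eta\sqrt{39K\rho\left(\frac1{p_i}+\frac{16K}{\kappa(Q)}\right)}\le68K\eta.$$

The sum is at most $272K^4\eta<\gamma/9$. ∎

### A.4 Proof of the Regret Bound for Algorithm 2 (Theorem 1)

We analyze the run without stopping at round $T$, since stopping only removes nonnegative regret. Assume that every call made so far has met the conclusion of Lemma 2. We show that the next call meets its hypotheses.

Fix a phase satisfying (2). We prove by induction on $k$ that, after step $k$, all admitted sequences satisfy (5) and all their queries have $|e|\le a$. We repeatedly use $\eta\rho\le a(Q)\le\eta\kappa(Q)$.

**Step 1: Admission.** Consider a candidate in line 2(a). For $i\le k$, the quantities $p_i$ and $\kappa_i$ are built from old outer queries, so

$$|\bar p_i-p_i|\le\eta\kappa_i,\qquad|\bar\kappa_i-\kappa_i|\le2\eta\kappa_i.\tag{10}$$

The first test gives $(1-2\eta)\kappa_k\le12K(p_k+\eta\kappa_k)$, and hence $\kappa_k\le13Kp_k$. Then $|\bar p_i-p_i|\le10^{-4}p_i$ for all $i\le k$, and the second test gives $p_k\le3p_i$. Thus (5) holds. Moreover, $\bar p_i\ge p_i/2$ persists as long as the old queries have $|e|\le a$.

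**Step 2: The radii.** Suppose that $|e|\le s$ on the queries of a call with tolerance $s$. Since $\kappa,\bar\kappa\ge\rho$,

$$|\bar a-a|\le\tfrac\eta2|\bar\kappa-\kappa|.$$

For an outer query of $\mathcal F_k$ we have $|\bar\kappa-\kappa|\le2s$. Every other price is built from old outer queries, so there $|\bar\kappa-\kappa|\le2a$. In both cases $|\bar s-s|\le\eta s$. Therefore $s\le r\le3s$.

**Step 3: The coefficients.** By (3), the query families in lines 2(b) and 2(c) are closed under expansion. We claim that every term satisfies

$$\frac{s(Q')s(Q'')}{s(Q)}\le\frac{a(Q')a(Q'')}{a(Q)}.\tag{11}$$

This is immediate when $Q$ is old, since both factors are then old.

For a new $Q$ in line 2(b), at least one factor is old. Indeed, if $m=k$ then $Q'=(C_{k-1},v_k)$, and if $m<k$ then $Q''$ belongs to a proper prefix. So the numerator gains at most one factor $B$, which the denominator cancels.

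In line 2(c), the only factor that can have a tolerance other than $a$ is $Q''=Q$, and that factor cancels. This proves (11).

Lemma 3, (11) and $s\le r\le3s$ give $\sum_t|\gamma_{Q,t}|\le\gamma$. So Lemma 2 applies, and the new errors are at most $r/6\le s/2$.

This supplies the condition $|e|\le s$ for the next call. When a query is first added, the condition holds because its tolerance is at least $1$. After line 2(b), the new inner errors are at most $a$. After line 2(c), the new outer errors are at most $(a+2^{-L})/2\le a$. The induction on $k$ is complete.

**Step 4: A nearly optimal sequence is admitted.** Order an optimal set $S^*$ by choosing $v_i\in S^*\setminus C_{i-1}$ to maximize $\pi(C_{i-1},v_i)$. By (6), the $p_i$ are nonincreasing and $\ell(C_{i-1})-\ell^*\le Kp_i$.

Let $C^\circ$ be the longest prefix on which every $p_i\ge\rho/K$. Then $\ell(C^\circ)\le\ell^*+\rho$. Along this prefix,

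$$\kappa_i\le Kp_i+9\rho+p_i\le11Kp_i.$$

By (10), both tests in line 2(a) pass at each step, so $C^\circ$ is admitted.

Every admitted $C$ has $|\bar\ell(C)-\ell(C)|\le\eta(\ell(C)-\lambda)$. Comparing $\hat C$ with $C^\circ$ gives $\ell(\hat C)-\lambda\le11\rho$, and then

$$\ell(\hat C)\le\ell^*+2\rho,\qquad|\bar\ell(\hat C)-\ell^*|\le2\rho.$$

The update in line 3 therefore preserves (2), which holds initially.

**Step 5: Total regret.** Put $\rho_T=K^5n\Lambda^2/\sqrt T$. The theorem is trivial if $\rho_T\ge1$. Otherwise every phase has $\rho>\rho_T$, so $L=O(\Lambda)$.

A phase makes $O(K\Lambda)$ calls and incurs regret $O(K^{10}n^2\Lambda^4/\rho)$. The final set has loss at most $\ell^*+4\rho_T$. There are $O(K\Lambda^2)$ calls in all, so failures contribute $O(TK\Lambda^2\exp(-\Lambda))=O(K\Lambda^2)$. Summing over the phases gives

$$R(T)=O\left(K^{10}n^2\Lambda^4/\rho_T+T\rho_T+K\Lambda^2\right)=O\left(K^5n\sqrt T\Lambda^2\right).\qquad∎$$

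### A.5 Proof of the Lower Bound (Theorem 2)

Both lower bounds use three standard facts:

- $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ for Bernoulli laws.
- The divergence between two histories is the expected sum of the divergences of the rounds.
- Total variation is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality).

Order the states as $Y<1<\dots<n<\dagger$, and use the complete graph in this order. In the base chain $P$, the walk disappears at $Y$ with probability $1/2$. Otherwise it visits each variable independently with probability $1/n$ and ends at $\dagger$. Every forward transition has probability at least $1/(8n)$, and all $K$-sets are optimal.

Put $\delta=n^2/(8K\sqrt T)\le1/(8n)$. For $i<j$ in $[n]$, define

$$P'=P-\delta(I-P)\boldsymbol u_i\boldsymbol u_j^\top(I-P).$$

Only entries $(x,y)$ with $x\le i$ and $y\ge j$ change, each by at most $\delta$. Row sums are preserved, because row $j$ of $P$ sums to $1$. So $P'$ is a chain. Since $(I-P)_{ji}=0$, multiplication verifies that $M'=M-\delta\boldsymbol u_i\boldsymbol u_j^\top$.

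Apply (9) with $P'$ as the reference, and use (8). For $y\in S\cup\{\dagger\}$, the value $\pi(S,y)$ is unchanged unless $i,j\in S$. When $i,j\in S$,

$$\pi(S,y)-\pi'(S,y)=\delta\,\pi(S,i)\cdot\begin{cases}-1,&y=j,\\ M^{S\setminus\{j\}}_{jy},&y\ne j.\end{cases}$$

Here we used that walks from $j$ are the same in both chains. The entries in the second case sum to at most $1$, and the entry for $y=\dagger$ is at least $1/4$. Also, $1/(8n)\le\pi(S,i)\le1/(2n)$.

By (1), every mean reward changes by at most $\delta/(2n)$. Under $P'$, every action that omits $i$ or $j$ has regret at least $\delta/(32n)$. Both chains have $M_{Yv}=1/(2n)$ for all $v\in[n]$, so all mean rewards lie in $[1/2,5/8]$.

Choose $i,j$ so that, under $P$, the expected number of rounds intervening on both is at most $TK^2/n^2\le T/16$. The divergence between the histories is at most

$$\frac{TK^2}{n^2}\cdot5\left(\frac\delta{2n}\right)^2=\frac5{256}.$$

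Their total variation is thus below $1/10$. Under $P'$, at least $T/2$ rounds in expectation omit $i$ or $j$. Hence $R(T)\ge T\delta/(64n)=n\sqrt T/(512K)$. ∎

## B Proofs for CCB without Interventions to Zero (Section 5)

### B.1 Proof of the Lower Bound without Zeros (Theorem 3)

Let $\xi=\sqrt{K/n}\le1/2$. Let $B$ be the minimum in the theorem, and put $\delta=B/(24T)$. The assumption on $T$ gives $\delta\le\xi^K/4$.

In the base chain, the walk disappears at $Y$ with probability $1/2$ and moves directly to $\dagger$ with probability $1/4$. Otherwise it *scans* the variables, skipping each independently with probability $\xi$, and ends at $\dagger$. For every scanning order,

$$\ell_0(S)=(1+\xi^{|S|})/4.$$

For a $K$-set $A$, scan $A$ first. The scans that skip all of $A$ have total probability $\xi^K/4$. Reduce their probabilities proportionally, by a total of $\delta$, and let the removed mass disappear at $Y$. This changes only transitions out of $Y$, so it defines a chain. Its losses are

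$$\ell_A(S)=\ell_0(S)-\delta\xi^{|S\setminus A|}.$$

All losses lie in $[1/4,1/2]$. A set with $|S|<K$ has regret at least $\xi^{|S|}/8\ge\delta$ under $\ell_0$. It follows that, under $\ell_A$, every $S\ne A$ has regret at least $\delta/2$.

Choose $A$ uniformly at random. Since $\Pr(F\subseteq A)\le\xi^{2|F|}$ for every set $F$,

$$\mathbb E_A\,\mathrm{kl}(\ell_0(S),\ell_A(S))\le6\delta^2\,\mathbb E_A\prod_{v\in S}\left(\xi^2+\mathbb I\{v\in A\}\right)\le6\delta^2(2\xi^2)^{|S|}.$$

If $|S|<K$, then $(2\xi^2)^{|S|}\le\xi^{|S|}$, which is at most eight times the regret of $S$ under $\ell_0$.

We may assume that the algorithm has regret at most $B$ on the base chain. The average divergence between the histories is then at most

$$6\delta^2\left(8B+(2\xi^2)^KT\right)\le\frac{54}{576}<\frac18,$$

where we used $B^3\le T^2$ and $B^2(2\xi^2)^K\le T$. The average total variation is therefore at most $1/4$.

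Under $\ell_0$, the set $A$ is played at most $T/\binom nK\le T/4$ times on average. Under $\ell_A$, it is thus played at most $T/2$ times on average. Some $A$ consequently has $R(T)\ge\delta T/4=B/96$. ∎

### B.2 Proof That Four Variables Suffice (Lemma 4)

Let $\mu(A)$ be the probability that the walk visits exactly $A\subseteq[n]$ and ends at $\dagger$. Then $\ell(S)=\mu(A\cap S=\emptyset)$. For any finite measure on subsets, write $m_F=\mu(F\subseteq A)$, with unions in subscripts written by juxtaposition.

Call a measure *Markov for an order* if, given $v\in A$, the parts of $A$ before and after $v$ are independent for every $v$. The measure of a chain is Markov for any order in which its walk moves forward. The property is preserved by scaling and by restriction to an event $\{v\in A\}$.

Fix a set $S$ of size $k$. Let $\mu$ be Markov for $\prec$, and let $\mu'$ be any finite measure. Define, both with respect to $\prec$,

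$$f_u=\mu'(u\text{ is first in }A\cap S\mid u\in A),\qquad g_w=\mu(w\text{ is last in }A\cap S\mid w\in A).$$

Throughout, $0/0=0$. With all indices ranging over $S$, put

$$J(m)=m_\emptyset-\sum_v(f_v+g_v)m_v+\sum_{u\preceq w}f_ug_wm_{uw}.$$

Splitting at the last element gives $\sum_wg_wm_w=\mu(A\cap S\ne\emptyset)$. By the Markov property, it also gives $\sum_{w\succeq u}g_wm_{uw}=m_u$. Hence $J(m)=\mu(A\cap S=\emptyset)$. Splitting at the first element gives

$$J(m')=\mu'(A\cap S=\emptyset)+\sum_{u\prec w}g_w\left[f_um'_{uw}-\mu'(u\text{ is first},\ w\in A)\right].\tag{12}$$

If $|m_F-m'_F|\le\delta$ for all $F\subseteq S$ with $|F|\le2$, then $|J(m)-J(m')|\le(k+1)^2\delta$.

**Step 1: A common order.** If $\mu'$ is also Markov for $\prec$, every bracket in (12) vanishes. The two measures of the event $\{A\cap S=\emptyset\}$ then differ by at most $(k+1)^2\delta$.

**Step 2: Different orders.** Now let $\mu$ and $\mu'$ come from the two chains in the lemma. Inclusion–exclusion gives $|m_F-m'_F|\le\delta:=16\varepsilon$ for $|F|\le4$.

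Fix $u\prec w$ in $S$, and put

$$U=\{v\in S:v\prec u\},\qquad t=m_{uw}/m_u,\qquad t'=m'_{uw}/m'_u.$$

The bracket in (12) is the difference between the masses of $\{A\cap U=\emptyset\}$ under

$$t'\,\mu'|_{\{u\in A\}}\qquad\text{and}\qquad\mu'|_{\{u,w\in A\}}.$$

Both measures are Markov for the order of the second chain, so Step 1 applies to them.

For $F\subseteq U$ with $|F|\le2$, the Markov property of $\mu$ gives $m_{Fuw}=t\,m_{Fu}$. Hence $|m'_{Fuw}-t\,m'_{Fu}|\le2\delta$. Taking $F=\emptyset$ gives $|t'-t|m'_u\le2\delta$. Since $m'_{Fu}\le m'_u$, it follows that

$$|m'_{Fuw}-t'm'_{Fu}|\le4\delta.$$

As $|U|<k$, Step 1 bounds each bracket by $4k^2\delta$. Therefore

$$|\ell(S)-\ell'(S)|\le(k+1)^2\delta+2k^4\delta=O(k^4\varepsilon).\qquad∎$$

### B.3 Proof of the Regret Bound without Zeros (Theorem 4)

The bound is trivial if $T<n^4$. Otherwise, play each of the $O(n^4)$ sets of size at most $\min\{4,K\}$ exactly

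$$N=\left\lceil(TK^4/n^4)^{2/3}\Lambda^{1/3}\right\rceil$$

times, stopping if the horizon is reached. Put $\varepsilon=\sqrt{2\Lambda/N}$. By Hoeffding's inequality, all empirical losses are within $\varepsilon$ of their means with probability at least $1-1/T$.

Choose any chain whose losses on these sets are within $\varepsilon$ of the empirical losses. On the event above, the true chain is feasible, so the fitted losses have error at most $2\varepsilon$ on the sampled sets. They then have error $O(K^4\varepsilon)$ on all feasible sets, by Lemma 4 if $K\ge4$ and directly otherwise. Committing to an optimal set of the fitted chain gives

$$R(T)=O\left(n^4N+TK^4\varepsilon+1\right)=O\left(K^{8/3}n^{4/3}T^{2/3}\Lambda^{1/3}\right).\qquad∎$$
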